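# Beta Divergences with Exactly Chi-Squared Deviance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Twice the beta divergence of an exponential dispersion model is its unit deviance. This paper studies the models whose scaled deviance is exactly chi-squared or, equivalently, whose saddlepoint density is exact. On the line, only the Gaussian and inverse Gaussian models have this property. We show that in higher dimensions there are many more. We introduce a class of divergences indexed by weighted directed graphs and prove that a member is exact if and only if its spanning trees satisfy a simple condition. The resulting models have elementary densities, can live on curved cones, and fill an open set of covariances and third cumulants in every dimension. We also determine, in every dimension, all exact models that are regular and all that are scale invariant.

## I. Introduction

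A divergence becomes a likelihood only when its normalizing function is known. Yılmaz [1] attached a beta divergence $d_\beta$ to every variance function, identified it with half of the unit deviance, and wrote the density of the dispersion model as $g(x,\varphi)\exp\{-d_\beta(x,\mu)/\varphi\}$. The factor $g$ is usually intractable, which is the main obstacle to learning the dispersion or the divergence from data [2].

This paper considers the most favourable case. In dimension $n$, with variance function $V$, we ask when the density is

$$
p(x;\mu,\varphi)=\frac{\exp\{-d_\beta(x,\mu)/\varphi\}}{(2\pi\varphi)^{n/2}\sqrt{\det V(x)}}. \tag{1}
$$

We call such a model *exact*. Its scaled deviance is $\chi^2_n$ at every sample size, and its expected beta divergence is $n\varphi/2$, as computed in [1] for the univariate Gaussian.

For $n=1$ the answer is classical. Daniels [3] and Blæsild and Jensen [4] showed that (1) holds up to a constant factor only for the Gaussian, inverse Gaussian and gamma models. The factor is one only for the first two; see also [5]. Barndorff-Nielsen and Blæsild [6] built multivariate models by combining these laws through successive conditioning. To our knowledge, the exact multivariate models identified so far are of this kind. Their mean domains are affine images of $(0,\infty)^k\times\mathbb R^{n-k}$.

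Our main result shows that the multivariate answer is much larger. For example, with $A(x)=\operatorname{diag}(x)-\sum_k x_kW_k$, we obtain exact models with density

$$
p(x;\mu,\varphi)=\frac{\exp\{-d_\beta(x,\mu)/\varphi\}}{(2\pi\varphi)^{n/2}\,x_n\sqrt{\det A(x)}}
$$

on the cone where $A(x)$ is positive definite. Here $W_k$ is any sufficiently small nonnegative symmetric matrix supported on the leading $k\times k$ block. For $n=1$ this is an inverse Gaussian model. For $n\ge3$ the cone can be curved.

Three lines of work are close to the construction. When all $W_k$ vanish, our laws are known as first passage laws of Brownian additive fields [7], [8]. Sabot, Tarrès and Zeng [9] and Letac and Wesołowski [10] evaluated integrals of a similar shape over positive definite matrices with fixed nonpositive off-diagonal entries. We borrow that sign pattern. Their laws extend the reciprocal inverse Gaussian, which is not exact in our sense.

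Finally, Kontsevich and Odesskii [11] showed that functions with a quadratic parametrization admit amplitudes whose formal Fourier transform has only one term. We use this idea, together with formal Fourier inversion. A dispersion model requires more: the amplitude on the canonical parameter side must be constant, and the identity must hold for a convergent integral of a positive function.

The contributions are as follows.

- We give a necessary and sufficient condition for exactness, in terms of spanning trees, within a class of divergences having about $n^3/2$ parameters (Theorem 1).
- We show that exact models fill an open set of covariance matrices and third cumulant tensors. Thus all $\binom{n+2}{3}$ third cumulants can be varied independently (Theorem 2).
- Among all exact models, the regular ones are Gaussian (Theorem 3). The scale invariant ones are Gaussian or linear images of independent inverse Gaussians (Theorem 4).

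We do not classify all exact models. The Appendix gives one outside our class.

Section II fixes the notation and Section III recalls the background. Section IV reduces exactness to a local identity. Section V contains the construction and the main theorem. Section VI treats regularity and scaling, and Section VII gives the consequences for the analysis of deviance.

## II. Notation

Vectors are columns in $\mathbb R^n$, and $e_1,\dots,e_n$ is the standard basis. We write $A\succ0$ for a positive definite matrix. The words *positive* and *nonnegative*, applied to vectors and matrices, refer to their entries.

As in [1], $\psi$ is the cumulant function, $\phi$ the dual cumulant function, $\varphi$ the dispersion, $\Theta$ the canonical parameter domain and $\Omega$ the mean domain. Subscripts on $\phi$ and $\psi$ denote partial derivatives, and $\phi''$ is the Hessian. Throughout,

$$
\sigma(x)=\sqrt{\det\phi''(x)}=\det V(x)^{-1/2}.
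$$

## III. Background

### A. Dispersion Models

Let $\nu$ be a measure on $\mathbb R^n$ that is not concentrated on a hyperplane. Put $\psi(\theta)=\log\int e^{\theta^Tx}\nu(dx)$, and assume that $\Theta=\operatorname{int}\{\psi<\infty\}$ is nonempty. The mean value mapping $\nabla\psi$ is a diffeomorphism from $\Theta$ onto an open subset $\Omega$ of the convex support. We assume that $\Omega$ is the whole interior of the convex support and carries all the mass of $\nu$. Thus $x,\mu\in\Omega$, as in [1].

The member of the dispersion model with mean $\mu=\nabla\psi(\theta)$ and dispersion $\varphi$ is the law with cumulant generating function

$$
s\mapsto\{\psi(\theta+\varphi s)-\psi(\theta)\}/\varphi,
$$

when that law exists. It always exists for $\varphi=1$. The model is *regular* if $\{\psi<\infty\}$ is open.

### B. Dual Cumulant Function and Beta Divergence

The dual cumulant function is the Legendre transform $\phi$ of $\psi$, and $\phi''=V^{-1}$. The beta divergence is

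$$
d_\beta(x,\mu)=\phi(x)-\phi(\mu)-(x-\mu)^T\nabla\phi(\mu).
$$

In terms of $\theta=\nabla\phi(\mu)$, it equals

$$
D(x,\theta)=\phi(x)+\psi(\theta)-\theta^Tx.
$$

We also use these formulas when $\phi$ is merely a *generator*, by which we mean a smooth function with $\phi''\succ0$ on an open convex set $\Omega$. In that case $\Theta=\nabla\phi(\Omega)$, and $\psi$ is the Legendre transform of $\phi$.

**Definition 1.** A dispersion model is *exact* if, at $\varphi=1$, the deviance $2d_\beta(X,\mu)$ has the $\chi^2_n$ distribution for every $\mu\in\Omega$.

Exactness is preserved by invertible affine maps of $X$.

### C. Spanning Trees

Consider a directed graph on $\{0,1,\dots,n\}$. A *spanning tree* is a choice of one arc $i\to\pi(i)$ for each $i\ge1$ such that the chosen arcs lead from every vertex to $0$.

Give each arc $i\to k$ of the complete graph, where $i\ge1$ and $k\ne i$, a variable $c_{ik}$. Let $L$ be the $n\times n$ matrix with off-diagonal entries $L_{ik}=-c_{ik}$ and row sums $c_{i0}$. The directed matrix-tree theorem [12] is the polynomial identity

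$$
\det L=P(c):=\sum_\pi\prod_{i=1}^n c_{i\pi(i)}, \tag{2}
$$

where $\pi$ runs over the spanning trees of the complete graph.

## IV. Basic Elements

### A. Density of an Exact Model

**Lemma 1.** *An exact model exists for every $\varphi>0$ and has density (1). Conversely, let $\phi$ be a generator for which (1) integrates to one for all $\mu$ and $\varphi$. Then (1) is an exact model with dual cumulant function $\phi$, and $2d_\beta(X,\mu)/\varphi\sim\chi^2_n$ for every $\varphi$.*

*Proof.* We begin with the converse. The density has the form $h(x,\varphi)\exp\{(\theta^Tx-\psi(\theta))/\varphi\}$, so it is a dispersion model with cumulant function $\psi$ on $\nabla\phi(\Omega)$. This set is the whole canonical domain, because the mean value mapping is injective with values in $\Omega$. Replacing $\varphi$ by $\varphi/(1+s)$ in (1) gives $E\,e^{-sd_\beta/\varphi}=(1+s)^{-n/2}$, which identifies the chi-squared law.

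Now let the model be exact, and put $\rho=e^{\phi}\nu$. The chi-squared law gives

$$
\lambda^{n/2}\int e^{-\lambda D(x,\theta)}\rho(dx)=1,\qquad\lambda>0. \tag{3}
$$

Multiply by a continuous function $g(\theta)$ of compact support in $\Theta$, integrate in $\theta$, and let $\lambda\to\infty$.

Outside a compact neighbourhood $C$ of $\nabla\psi(\operatorname{supp}g)$, convexity gives $D\ge\epsilon>0$. That region contributes $O(\lambda^{n/2}e^{-(\lambda-1)\epsilon})$. On $C$, Laplace's method in $\theta$ applies uniformly. Hence

$$
(2\pi)^{n/2}\int g(\nabla\phi)\,\sigma\,d\rho=\int g\,d\theta=\int g(\nabla\phi)\,\sigma^2\,dx.
$$

So $\rho=(2\pi)^{-n/2}\sigma\,dx$. By (3), the function (1) integrates to one for every $\varphi$, and the converse applies. ∎

### B. Two Laplace Series

Let $\phi$ be a generator. For smooth $f$ on $\Omega$ and $g$ on $\Theta$, define formal power series in $\varphi$ by the asymptotic expansions, as $\varphi\to0$,

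$$
Sf(\theta)\sim(2\pi\varphi)^{-n/2}\int f(x)e^{-D(x,\theta)/\varphi}dx,
$$

$$
Tg(x)\sim(2\pi\varphi)^{-n/2}\int g(\theta)e^{-D(x,\theta)/\varphi}d\theta.
$$

Each integral is taken over a small neighbourhood of the zero of $D$. By Laplace's method, each coefficient is a differential operator applied to $f$ or $g$ at that point, and it depends only on the derivatives of $\phi$ there. The expansions may be differentiated termwise in the free variable. The leading terms are $f/\sigma$ and $\sigma g$.

The next lemma is a case of formal Fourier inversion; compare [11, Remark 1.3]. We include a proof.

**Lemma 2.** *$S\sigma=1$ if and only if $T1=\sigma$. Both identities hold for an exact model.*

*Proof.* Let $\bar T$ be $T$ with $\varphi$ replaced by $-\varphi$, and extend $S$ and $\bar T$ linearly to power series in $\varphi$. Differentiation under the integral sign and integration by parts give

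$$
S(x_if)=(\psi_i+\varphi\partial_i)Sf,\qquad S\big((\phi_i-\varphi\partial_i)f\big)=\theta_iSf,
$$

$$
\bar T(\theta_ig)=(\phi_i-\varphi\partial_i)\bar Tg,\qquad \bar T\big((\psi_i+\varphi\partial_i)g\big)=x_i\bar Tg.
$$

Thus $U=S\bar T$ commutes with every $\theta_i$ and every $\psi_i+\varphi\partial_i$. Its coefficients are differential operators, so the first fact makes them multiplication operators. The second then makes them constant. Hence $U$ is a numerical series $u(\varphi)$, which can be computed at any point of $\Omega$.

Fix $x_0\in\Omega$ and let $q$ be the second-order Taylor polynomial of $\phi$ there. Let $\chi$ be a smooth cutoff equal to one near the origin. For small $\epsilon$, the function

$$
q+\chi\big((x-x_0)/\epsilon\big)(\phi-q)
$$

is a generator on $\mathbb R^n$, since its Hessian is $q''+O(\epsilon)$. It equals $\phi$ near $x_0$ and $q$ far away. Therefore $\phi$ and $q$ have the same series $u$.

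For $q$ we have $S=\sigma^{-1}e^{\varphi\Delta/2}$ and $\bar T=\sigma e^{-\varphi\Delta/2}$, with the same constant-coefficient Laplacian $\Delta$. So $u=1$ and $S\bar T$ is the identity. Since $S$ is injective, $S\sigma=1$ is equivalent to $\bar T1=\sigma$, and hence to $T1=\sigma$.

For an exact model, (1) integrates to one and has exponentially small mass away from $\mu$. Therefore $S\sigma=1$. ∎

### C. From Series to Integrals

**Lemma 3.** *Let $H$ and $f$ be real analytic on an open convex set $O$. Suppose that $H''\succ0$, that $\min H=0$, and that the sublevel sets of $H$ are compact subsets of $O$. If the Laplace series of*

$$
(2\pi\varphi)^{-n/2}\int_O fe^{-H/\varphi}
$$

*reduces to its constant term, then this expression equals that constant for every $\varphi>0$.*

*Proof.* Place the minimum at the origin. For a unit vector $v$, write $H(\rho v)=\rho^2k(\rho,v)$, where $k$ is positive and analytic. The map $\rho\mapsto s=\rho\sqrt k$ has positive derivative. By compactness of the sublevel sets, it maps $\{\rho:\rho v\in O\}$ onto $\mathbb R$. Its inverse $\rho(s,v)$ is analytic, so

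$$
F(s)=\int_{|v|=1}f(\rho v)\,\rho^{n-1}\,\partial_s\rho\;dv
$$

is real analytic on $\mathbb R$.

In these coordinates the integral is $\int_0^\infty F(s)e^{-s^2/\varphi}ds$. A Taylor term $F_js^j$ contributes $\frac12F_j\Gamma(\frac{j+1}2)\varphi^{(j+1)/2}$ to its Laplace series. The hypothesis therefore gives $F_j=0$ for $j\ne n-1$. By analyticity, $F(s)=F_{n-1}s^{n-1}$ on all of $\mathbb R$, and the claim follows. ∎

## V. Exact Beta Divergences

### A. Beta Divergence of a Graph

Let $r$ be a nonnegative vector, $B$ a nonnegative matrix, and $W_1,\dots,W_n$ nonnegative symmetric matrices. Put $A_k=e_ke_k^T-W_k$ and

$$
A(x)=\sum_kx_kA_k,\qquad b(x)=r+Bx,\qquad\Omega=\{x\in(0,\infty)^n:A(x)\succ0\}.
$$

These data define a directed graph on $\{0,1,\dots,n\}$, without loops.

- There is a *linear arc* $i\to0$ when $r_i>0$, and a linear arc $i\to k$ when $B_{ik}>0$.
- There is a *quadratic arc* $i\to k$ when row $i$ of $W_k$ is nonzero.

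An arc may be of both kinds. Call $i$ and $j$ *linked* if $(W_k)_{ij}>0$ for some $k$. The classes of the equivalence relation generated by links on $\{1,\dots,n\}$ are called *clusters*.

**Definition 2.** The data are *admissible* if $\Omega$ is nonempty and some spanning tree consists of linear arcs. Their beta divergence is the one generated on $\Omega$ by

$$
\phi(x)=\tfrac12\,b(x)^TA(x)^{-1}b(x). \tag{4}
$$

Write $w(x)=A(x)^{-1}b(x)$. For any vector $w$, let $M(w)$ be the matrix with columns $A_kw-Be_k$. Define arc weights and their tree sum by

$$
c^*_{i0}=r_i,\qquad c^*_{ik}=x_k\big(B_{ik}+(W_kw(x))_i\big),\qquad\tau(x)=P(c^*). \tag{5}
$$

**Lemma 4.** *For admissible data, $\phi$ is a generator, and*

$$
\sigma(x)=\frac{\tau(x)}{x_1\cdots x_n\sqrt{\det A(x)}}. \tag{6}
$$

*With $u=w(\mu)$ and $z=M(u)(x-\mu)$,*

$$
d_\beta(x,\mu)=\tfrac12(w(x)-u)^TA(x)(w(x)-u)=\tfrac12z^TA(x)^{-1}z. \tag{7}
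$$

*The sublevel sets of $d_\beta(\cdot,\mu)$ are compact subsets of $\Omega$.*

*Proof.* Fix $x\in\Omega$ and put $G=A(x)^{-1}$. For large $s$ we can write $A(x)=s(I-J)$, where $J$ is nonnegative with spectral radius less than one. The Neumann series shows that

$$
G_{ij}>0\text{ if }i,j\text{ lie in one cluster},\qquad G_{ij}=0\text{ otherwise}. \tag{8}
$$

Every vertex $i\ge1$ has an outgoing linear arc, so $b(x)$ and $w(x)$ are positive. Hence $c^*_{ik}$ is positive on the arcs of the graph and zero elsewhere. In particular, $\tau(x)>0$.

For any $w$, the matrix $L=M(w)\operatorname{diag}(x)$ is the matrix in (2) with

$$
c_{ik}(w)=x_k\big(B_{ik}+(W_kw)_i\big),\qquad c_{i0}(w)=\big(A(x)w-Bx\big)_i.
$$

Therefore

$$
x_1\cdots x_n\det M(w)=P(c(w)),\qquad c(w(x))=c^*. \tag{9}
$$

Differentiating (4), with $w=w(x)$, gives

$$
\theta_k=\phi_k(x)=w^TBe_k-\tfrac12w^TA_kw,\qquad\frac{\partial\theta}{\partial w}=-M(w)^T,\qquad\frac{\partial w}{\partial x}=-GM(w). \tag{10}
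$$

Thus $\phi''=M^TGM$. By (9), this matrix is positive definite and (6) holds.

The affine function $x\mapsto u^Tb(x)-\frac12u^TA(x)u$ is tangent to $\phi$ at $\mu$. Subtracting it from $\phi$ gives the first form in (7). The second follows from $b(x)-A(x)u=-M(u)(x-\mu)$.

The sublevel sets are bounded, because $d_\beta(\cdot,\mu)$ is convex with a strict minimum. It remains to show that $\phi\to\infty$ at each boundary point $y$ of $\Omega$. At such a point, $A(y)$ is positive semidefinite. We find a vector $v$ with $v^TA(y)v=0$ and $v^Tb(y)>0$.

If $y$ is positive, then $A(y)$ is singular and $b(y)$ is positive. Take for $v$ the entrywise absolute value of a null vector. Taking absolute values does not increase the quadratic form, since the off-diagonal entries are nonpositive.

If some coordinate of $y$ vanishes, follow the linear spanning tree from that vertex towards $0$. Let $i\ge1$ be the last vertex on the path with $y_i=0$. Then $b_i(y)>0$ and $0\le A(y)_{ii}\le y_i=0$, so $v=e_i$ works.

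Finally, $\phi(x)\ge s\,v^Tb(x)-\frac12s^2v^TA(x)v$ for every $s$. Let $x\to y$ and then $s\to\infty$. ∎

### B. The Spanning Tree Criterion

**Theorem 1.** *For admissible data, the following are equivalent.*

1. *The function (4) is the dual cumulant function of an exact model.*
2. *No spanning tree of the graph contains two quadratic arcs that start in the same cluster.*

*In that case, for all $\mu\in\Omega$ and $\varphi>0$, the density on $\Omega$ is*

$$
p(x;\mu,\varphi)=\frac{\tau(x)\exp\{-d_\beta(x,\mu)/\varphi\}}{(2\pi\varphi)^{n/2}\,x_1\cdots x_n\sqrt{\det A(x)}}.
$$

*Proof.* By Lemmas 1–4, statement 1 is equivalent to $T1=\sigma$. We compute $T1$ at a fixed $x\in\Omega$, writing $A=A(x)$ and $G=A^{-1}$.

*Step 1: a Gaussian integral.* By (10), we may use $w$ in place of $\theta$ as the local variable of integration, with Jacobian $\det M(w)$. By (7), the exponent is quadratic in $w$, with centre $w(x)$ and matrix $A$. Since the Jacobian is a polynomial, (9) gives

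$$
T1(x)=\frac{E\,P\big(c(w(x)+\sqrt\varphi\,\xi)\big)}{x_1\cdots x_n\sqrt{\det A}},\qquad\xi\sim N(0,G). \tag{11}
$$

Write $\partial_{ik}=\partial/\partial c_{ik}$, with the convention $\partial_{ii}=0$. The map $w\mapsto c(w)$ is affine, and under it $\partial/\partial w_j$ becomes

$$
\delta_j=\sum_iA_{ij}\partial_{i0}+E_j,\qquad E_j=\sum_{i,k}x_k(W_k)_{ij}\partial_{ik}.
$$

All sums run from $1$ to $n$. The numerator of (11) is therefore $(e^{\varphi\Delta/2}P)(c^*)$, where

$$
\Delta=\sum_{i,j}G_{ij}\delta_i\delta_j=\sum_{i,j}G_{ij}E_iE_j+2\sum_jE_j\partial_{j0}+\sum_{i,j}A_{ij}\partial_{i0}\partial_{j0}.
$$

*Step 2: cancellation of the negative terms.* Insert $A=\operatorname{diag}(x)-\sum_kx_kW_k$ and use the symmetry of $W_k$. The last two sums in $\Delta$ become

$$
\sum_ix_i\partial_{i0}^2+\sum_{i,j,k}x_k(W_k)_{ij}\Big\{\partial_{ik}\partial_{jk}-(\partial_{i0}-\partial_{ik})(\partial_{j0}-\partial_{jk})\Big\}.
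$$

Now $P=\det L$, and $\partial_{i0}-\partial_{ik}$ is differentiation with respect to the entry $L_{ik}$. This also holds for $k=i$. A determinant is linear in each column, so

$$
(\partial_{i0}-\partial_{ik})(\partial_{j0}-\partial_{jk})P=0,\qquad\partial_{i0}^2P=0.
$$

Hence $(\Delta-\Delta_+)P=0$, where

$$
\Delta_+=\sum_{k\ne i,\;l\ne j}\gamma_{ik,jl}\,\partial_{ik}\partial_{jl},
$$

$$
\gamma_{ik,jl}=x_kx_l(W_kGW_l)_{ij}+\mathbf 1_{\{k=l\}}\,x_k(W_k)_{ij}.
$$

The operators $\Delta$ and $\Delta_+$ have constant coefficients and so commute. Therefore $\Delta^mP=\Delta_+^mP$ for every $m$. Together with (6), this gives the finite sum

$$
\frac{T1(x)}{\sigma(x)}=1+\frac1{\tau(x)}\sum_{m\ge1}\frac{(\varphi/2)^m}{m!}(\Delta_+^mP)(c^*). \tag{12}
$$

*Step 3: the remaining terms count trees.* All the coefficients $\gamma_{ik,jl}$ are nonnegative. By (8), such a coefficient is positive exactly when $i\to k$ and $j\to l$ are quadratic arcs and $i,j$ lie in one cluster.

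The monomials of $P$ are square-free, and $c^*$ is positive exactly on the arcs of the graph. Thus $(\Delta_+^mP)(c^*)$ is a sum of nonnegative terms. For $m\ge1$, every nonzero term comes from a spanning tree of the graph with two quadratic arcs starting in one cluster. Conversely, every such tree gives a positive term for $m=1$.

So (12) equals one if and only if statement 2 holds. The density follows from (1) and (6). ∎

**Example 1.** If all $W_k$ vanish, there are no quadratic arcs. Hence

$$
\phi(x)=\sum_i\frac{(r_i+(Bx)_i)^2}{2x_i}
$$

is exact on the positive orthant for all admissible $r$ and $B$. When the graph has no cycles, the coordinates can be ordered so that each is inverse Gaussian given the earlier ones, as in the combinations of [6]. With cycles one obtains first passage laws of the kind studied in [7], [8].

### C. Chain Models

Call the data a *chain* if

- $r=r_1e_1$ with $r_1>0$;
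- $B_{k+1,k}>0$ for $k<n$, and $B_{ik}=0$ for $i>k+1$;
- $W_k$ vanishes outside its leading $k\times k$ block;
- $\Omega$ is nonempty, which holds whenever the $W_k$ are small.

**Corollary 1.** *Every chain defines an exact model, with*

$$
\sigma(x)=\frac{r_1B_{21}B_{32}\cdots B_{n,n-1}}{x_n\sqrt{\det A(x)}}.
$$

*Proof.* The only arcs that lower the index are $i\to i-1$, so a path from $n$ to $0$ uses all of them. They therefore form the only spanning tree. None of them is quadratic, since a quadratic arc raises the index. Apply Theorem 1 and (6). ∎

**Example 2.** Take $n=3$, $b(x)=(1,x_1,x_2)^T$, $W_1=W_2=0$ and $W_3=e_1e_2^T+e_2e_1^T$. Then

$$
\Omega=\{x\in(0,\infty)^3:x_1x_2>x_3^2\},
$$

$$
\phi(x)=\frac{x_2+2x_1x_3+x_1^3}{2(x_1x_2-x_3^2)}+\frac{x_2^2}{2x_3},\qquad\sigma(x)=\frac1{x_3^{3/2}\sqrt{x_1x_2-x_3^2}}.
$$

The domain is half of a quadratic cone. So there are no affine coordinates in which each variable, given the earlier ones, is Gaussian or inverse Gaussian on $(0,\infty)$.

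The cancellation can be checked by hand here. We have $\det M(w)=w_1w_2w_3-w_1^2-w_2$. Its Gaussian mean exceeds its value at $w(x)$ by $\varphi(G_{12}w_3-G_{11})$. This vanishes because $w_3=x_2/x_3=G_{11}/G_{12}$.

**Example 3.** Keep the matrices $W_k$ of Example 2, but take $b(x)=(1,1,1)^T$. The tree $1\to3$, $2\to3$, $3\to0$ has two quadratic arcs starting in the cluster $\{1,2\}$. This divergence lives on the same cone but is not exact.

**Example 4.** In a chain, let $W_n$ be the adjacency matrix of any weighted graph on $\{1,\dots,n-1\}$, and let the other $W_k$ vanish. The section $x_n=1$ of $\Omega$ is, up to scale, the domain of the random potential in [9]. So the cone over each of those domains carries an exact model.

### D. Skewness of Exact Models

**Theorem 2.** *For every $n$, there is a nonempty open set of pairs $(\Sigma,K)$, with $\Sigma$ a positive definite matrix and $K$ a symmetric third-order tensor, such that each pair is the covariance and third cumulant of a member of an exact model. The mean can be prescribed arbitrarily.*

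*Proof.* The mean is adjusted by translation. We identify $K$ with the cubic form $K(\eta)$ that gives the third cumulant in the direction $\eta$.

Take a chain model with mean $\mu$ and $\varphi=1$. Put $M=M(w(\mu))$ and $Z=M(X-\mu)$. By (7), the Legendre transform of the cumulant generating function of $Z$ is

$$
\tfrac12z^T\{A(\mu)+A(M^{-1}z)\}^{-1}z.
$$

Expanding to third order shows that $Z$ has

$$
\Sigma=A(\mu),\qquad K(\eta)=3\,\eta^TA(M^{-1}\Sigma\eta)\,\eta.
$$

For an invertible matrix $g$, the corresponding pair for $g^TZ$ is

$$
F(r_1,B,W,\mu,g)=\big(g^T\Sigma g,\;K(g\,\cdot)\big).
$$

Regard $F$ as a rational map on the vector space of all real parameters with the zero pattern of a chain, ignoring signs. Genuine chain models fill a nonempty open subset of this space. If the differential of $F$ is onto at one point, then one of its maximal minors is a nonzero rational function. The differential is then also onto at some genuine chain model, which proves the theorem. So it suffices to find one such point, with arbitrary signs.

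Let $a\in\mathbb R^n$ with $a_1\ne0$. For $j\ge2$, let $Q_j$ be a symmetric matrix supported on the leading $(j-1)\times(j-1)$ block. Choose $\mu=e_n$, $r=e_1/a_1$ and

$$
A_k=Q_{k+1},\quad-Be_k=e_{k+1}-\frac{a_{k+1}}{a_1}e_1\quad(k<n),\qquad A_n=I,\quad-Be_n=\frac{e_1}{a_1}.
$$

Then $w(\mu)=0$, the matrix $M=-B$ is invertible, and $\Sigma=I$. Checking on the columns of $M$ gives $A(M^{-1}z)=(a^Tz)I+\sum_jz_jQ_j$. Hence

$$
\tfrac13K(\eta)=(a^T\eta)|\eta|^2+\sum_{j\ge2}\eta_j\,\eta^TQ_j\eta.
$$

The last sum ranges over the space $\mathcal N$ spanned by the cubic monomials whose highest index occurs exactly once.

Take $g=I$ and $a=e_1$, and let that sum be $C=\sum_{j\ge2}\eta_j\eta_{j-1}^2$. Symmetric variations of $g$ give every variation of the covariance. Variations of $a$, of the $Q_j$, and antisymmetric variations of $g$ leave the covariance fixed to first order. Their effects on $K$ span the space $\mathcal E$ generated by $\mathcal N$, the forms $\eta_j|\eta|^2$, and the forms $(\eta_i\partial_j-\eta_j\partial_i)C$. We show that $\mathcal E$ contains every cubic form.

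Modulo $\mathcal N$, we have $\eta_j|\eta|^2\equiv\sum_{k\ge j}\eta_j\eta_k^2$ and

$$
(\eta_i\partial_j-\eta_j\partial_i)C\equiv
\begin{cases}
-\eta_j\eta_{i-1}^2,&j<i-1,\\
2\eta_j\eta_{j+1}^2-\eta_j^3,&j=i-1.
\end{cases}
$$

The first case puts $\eta_j\eta_k^2$ in $\mathcal E$ for $j<k<n$. The second then gives $\eta_j^3$ for $j\le n-2$. The forms $\eta_j|\eta|^2$ now give $\eta_j\eta_n^2$ for $j\le n-2$, and also $\eta_n^3$. For $n\ge2$, the two remaining monomials come from the independent combinations $2\eta_{n-1}\eta_n^2-\eta_{n-1}^3$ and $\eta_{n-1}\eta_n^2+\eta_{n-1}^3$. Thus the differential is onto. ∎

## VI. Regularity and Scaling

The results of this section concern all exact models. They show that two common assumptions each exclude every new model.

### A. Regular Models

We use two standard facts about a log-concave density $\pi$ on $\mathbb R^n$ [13, Section 5]. First, $\sup\pi\cdot\sqrt{\det\operatorname{Cov}\pi}$ is bounded by a constant depending only on $n$. Second, the standardized third moments of its one-dimensional projections are bounded by an absolute constant.

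**Theorem 3.** *A regular exact model is Gaussian.*

*Proof.* Since $\psi$ is lower semicontinuous and its domain is open, $\psi\to\infty$ at the boundary of $\Theta$. So $D(x,\cdot)$ has compact sublevel sets in $\Theta$. Lemmas 2 and 3 give

$$
\int_\Theta e^{(\theta^Tx-\psi(\theta))/\varphi}d\theta=(2\pi\varphi)^{n/2}\sigma(x)e^{\phi(x)/\varphi} \tag{13}
$$

for all $x\in\Omega$ and $\varphi>0$.

Consider the log-concave density $\pi(\theta)\propto e^{-D(x,\theta)/\varphi}$. Its maximum is $(2\pi\varphi)^{-n/2}/\sigma(x)$. Differentiating the logarithm of (13) in $x$, its covariance is $\varphi(\phi''+\varphi H)$, where $H=(\log\sigma)''$.

Let $\varphi\to\infty$. Positivity of the covariance shows that $H$ is positive semidefinite. The first fact above shows that $\det(\phi''+\varphi H)$ stays bounded. Hence $H=0$ on $\Omega$.

The covariance of $\pi$ is now $\varphi\phi''$, and its third cumulant is $\varphi^2\phi'''$. By the second fact, the third cumulant is $O(\varphi^{3/2})$. So $\phi'''=0$, and the model is Gaussian. ∎

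### B. Scaling of Exact Beta Divergences

The scaling law in the next theorem is the one satisfied by the Tweedie divergences in [1].

**Theorem 4.** *Suppose that the mean domain of an exact model is a cone and that, for some $\gamma\in\mathbb R$,*

$$
d_\beta(cx,c\mu)=c^\gamma d_\beta(x,\mu)\qquad\text{for all }c>0.
$$

*Then either the model is Gaussian, or it is an invertible linear image of $n$ independent inverse Gaussian variables.*

*Proof.* The Hessian $\phi''$ is homogeneous of degree $\gamma-2$. If $\Omega=\mathbb R^n$, then continuity and positive definiteness at the origin make it constant, and the model is Gaussian.

Otherwise there is a vector $v$ with $v^Tx>0$ on $\Omega$. Dominated convergence gives $\psi(\theta-sv)\to-\infty$ as $s\to\infty$. Hence $\phi(cx)\to\infty$ as $c\to0$. The second derivative of $\phi(cx)$ in $c$ is a multiple of $c^{\gamma-2}$, so $\gamma\le0$.

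The function $x^T\nabla\phi-\gamma\phi$ has zero Hessian. We may add an affine function to $\phi$ without changing the model. After doing so, if $\gamma<0$, then $\phi$ is positive and homogeneous of degree $\gamma$. If $\gamma=0$, then $\phi(cx)=\phi(x)-\kappa\log c$ with $\kappa>0$.

Fix $\theta$. By Lemma 1 there is a Lévy process $Y_t$ such that $Y_t/t$ has density (1) with $\varphi=1/t$. With $N=1-\gamma$, the density of $Y_t$ is

$$
(2\pi)^{-n/2}\,t^{Nn/2}\,\sigma(y)\exp\{\theta^Ty-t\psi(\theta)-t\phi(y/t)\}. \tag{14}
$$

Let $f\ge0$ be smooth and nonzero, with compact support in $\Omega$. The function $I(t)=e^{t\psi(\theta)}Ef(Y_t)$ is infinitely differentiable on $[0,\infty)$. This follows from Fourier inversion, because the characteristic exponent has nonpositive real part and at most quadratic growth.

If $\gamma=0$, then (14) gives $I(t)=c_0t^{n/2}(1-\kappa t\log t+O(t))$ with $c_0>0$, which is not smooth. So $\gamma<0$ and

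$$
I(t)=t^{Nn/2}\big(c_0-c_1t^N+O(t^{2N})\big),\qquad c_0,c_1>0.
$$

Smoothness forces $Nn/2$ and $N$ to be integers. Thus $N\ge2$. By (14), for every compact $C\subset\Omega$,

$$
\Pr(Y_t\in C)=O(t^{Nn/2}),\qquad Nn/2\ge n. \tag{15}
$$

The function $\psi$ is homogeneous of degree $\alpha=1-1/N\in(0,1)$ on the open cone $\Theta$. Thus $\int e^{s\theta^Tx}\nu(dx)=e^{s^\alpha\psi(\theta)}$ for all $\theta\in\Theta$ and $s>0$. Letting $s\to\infty$ shows that $\theta^Tx\le0$ on $\Omega$, so $\bar\Omega$ contains no line. Letting $s\to0$ shows that $\nu$ is a probability measure. By homogeneity, it is strictly $\alpha$-stable.

A strictly stable process with $\alpha<1$ is the sum of its jumps, and the support $R$ of its Lévy measure is a union of rays [14, Section 14]. The same holds for its exponential tilt $Y$.

For nonzero $u_1,\dots,u_k\in R$, consider the event that the only large jumps before time $t$ are $k$ jumps close to these points. It shows that $Y_t$ lies in a given neighbourhood of $u_1+\dots+u_k$ with probability at least a constant times $t^k$, for small $t$. In particular, this sum lies in $\bar\Omega$. By (15), it can lie in $\Omega$ only if $k\ge Nn/2$.

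The set $R$ spans $\mathbb R^n$, and a positive combination of a spanning subset lies in $\Omega$. Choosing a basis $u_1,\dots,u_n$ from $R$ therefore gives $N=2$ and $\alpha=1/2$.

Suppose that $R$ contains a further ray, through $u_0$. There is a relation

$$
\sum_{i\in I}c_iu_i=\sum_{j\in J}c_ju_j
$$

with positive coefficients and disjoint $I,J\subset\{0,\dots,n\}$. Both sets are nonempty, because $\bar\Omega$ contains no line. Since the rays are distinct, we may assume $|J|\ge2$. Then

$$
2\sum_{i\in I}c_iu_i+\sum_{k\notin I\cup J}u_k
$$

is a positive combination of all of $u_0,\dots,u_n$, so it lies in $\Omega$. It is also a sum of at most $n-1$ points of $R$, which is a contradiction.

So $R$ consists of $n$ linearly independent rays. In the corresponding basis, $\nu$ is a product of positive $\frac12$-stable laws. Its exponential tilts are products of inverse Gaussian laws. ∎

## VII. Log-Likelihood and Analysis of Deviance

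For the models of Theorem 1, the log-likelihood is an elementary function of $\mu$, $\varphi$ and the parameters $(r,B,W)$ of the divergence. By (9), evaluating it requires only linear solves and determinants. Tweedie's analysis of variance for the inverse Gaussian [15] also carries over, by the usual argument.

**Corollary 2.** *In an exact model, $E\,d_\beta(X,\mu)=n\varphi/2$. For independent observations $X_1,\dots,X_m$ from one member, the residual $R=\sum_id_\beta(X_i,\bar X)$ is independent of $\bar X$, and $2R/\varphi\sim\chi^2_{(m-1)n}$.*

*Proof.* The expectation follows from Lemma 1. The mean $\bar X$ has density (1) with dispersion $\varphi/m$, and

$$
R=\sum_id_\beta(X_i,\mu)-m\,d_\beta(\bar X,\mu).
$$

Consider $E[f(\bar X)e^{-sR/\varphi}]$ for $f\ge0$ and $s\ge0$. The first term of $R$ changes the dispersion of the sample to $\varphi/(1+s)$ and produces the factor $(1+s)^{-mn/2}$. The second restores the dispersion of $\bar X$ and produces $(1+s)^{n/2}$. The expectation is therefore $(1+s)^{-(m-1)n/2}Ef(\bar X)$. ∎

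**Example 5.** Split $m$ observations into $g$ groups, $1<g<m$, with a common unknown dispersion. Let $R_w$ be the sum of the residuals within the groups, and let $R_b=R-R_w$. Since $R_b$ depends only on the group means, it is independent of $R_w$. When the groups have equal means,

$$
\frac{R_b/(g-1)}{R_w/(m-g)}\sim F_{(g-1)n,\;(m-g)n}.
$$

## VIII. Conclusion

The exact chi-squared law of the deviance singles out two models on the line, but holds for a large family of multivariate models. For the divergences (4), it is decided by the spanning trees of a graph. The exact members fill an open set of covariances and third cumulants, while regularity or scale invariance leaves only the classical models. Table I collects the examples. A classification of all exact models remains open.

**Table I.** Exact models and their normalizing functions.

| Model | Mean domain | $\sigma(x)$, up to a constant |
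|---|---|---|
| Gaussian | $\mathbb R^n$ | $1$ |
| Independent inverse Gaussians | $(0,\infty)^n$ | $\prod_ix_i^{-3/2}$ |
| Example 1 | $(0,\infty)^n$ | $\tau(x)\prod_ix_i^{-3/2}$ |
| Chain | $A(x)\succ0$ | $x_n^{-1}\det A(x)^{-1/2}$ |
| Theorem 1 | $A(x)\succ0$ | $\tau(x)\det A(x)^{-1/2}\prod_ix_i^{-1}$ |
| Appendix | $(0,\infty)^3$ | $\{1+(\sum_ix_i^{-1})^{-2}\}\prod_ix_i^{-3/2}$ |

## IX. Appendix - An Exact Model Outside the Class

**Lemma 5.** *On $(0,\infty)^3$, let $s(x)=1/x_1+1/x_2+1/x_3$. Then $\phi=\frac12(s-1/s)$ is the dual cumulant function of an exact model. This model is not an affine image of a model in Theorem 1.*

*Proof.* Write $\phi=H(s)$. We have $\nabla s^T(s'')^{-1}\nabla s=s/2$, $H'>0$ and $H'+sH''/2=1/2$. Hence $\phi''\succ0$ and

$$
\sigma(x)=2H'(s)\,(x_1x_2x_3)^{-3/2}.
$$

For $\theta=\nabla\phi(\mu)$, put $\omega=\sum_i\sqrt{-2\theta_i}$. Direct calculation gives $\omega^2=1+s(\mu)^2$ and $\psi(\theta)=-\sqrt{\omega^2-1}$.

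Let $\lambda=1/\varphi$ and $k_a(v)=(\lambda/2\pi v)^{1/2}e^{-\lambda a^2/(2v)}$. We use the classical integral

$$
\int_0^\infty e^{-\lambda t^2v/2}k_a(v)\,dv=t^{-1}e^{-\lambda ta},\qquad a,t>0. \tag{16}
$$

Let $m$ be the image under $s$ of the measure $(\lambda/2\pi)^{3/2}(x_1x_2x_3)^{-3/2}e^{\lambda\theta^Tx}dx$. Substituting $v_i=1/x_i$ and applying (16) three times gives

$$
\int e^{-\lambda t^2s/2}\,m(ds)=t^{-3}e^{-\lambda t\omega}.
$$

So $m$ has density $\frac\lambda2\int_0^sk_\omega(v)\,dv$. Now integrate by parts; the boundary terms vanish because $\omega>1$. We obtain

$$
\int2H'e^{-\lambda H}dm=\int_0^\infty e^{-\lambda H}k_\omega\,ds=\int_0^\infty e^{-\lambda s/2}k_{\sqrt{\omega^2-1}}(s)\,ds=e^{\lambda\psi(\theta)}.
$$

This says that (1) integrates to one, and Lemma 1 gives exactness.

In lowest terms, $\phi$ has denominator $x_1x_2x_3(x_1x_2+x_1x_3+x_2x_3)$, of degree five. For $n=3$, the denominator of (4) divides $\det A(x)$, of degree three. This degree is unchanged by affine changes of variable and by adding affine functions. ∎
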